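# Performability Beyond the Plane: Critical Flow and PERT Networks with Handles, Apices and Vortices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flow or PERT network is *r-critical* if it is minimally designed to survive any $r$ failures. Ball, Hagstrom and Provan computed the reliability of such networks in polynomial time when $r=2$ and the network is planar with its terminals on one face. We ask which topologies admit polynomial algorithms for every fixed $r$.

For $r$-critical flow networks we give a polynomial algorithm whenever deleting one vertex leaves a graph of bounded genus. In contrast, the case $r=2$ is #P-hard for planar graphs with two extra vertices, and for planar graphs with one vortex of depth five. For $r$-critical PERT networks we classify all minor-closed classes: the problem is polynomial for fixed $r$ if the class omits some graph that is planar after two vertex deletions, and #P-hard otherwise. The two problems, which are closely tied by duality in the plane, therefore separate outside it. The exponents of our algorithms are linear in $r$, and under the Exponential Time Hypothesis this is necessary even in the plane.

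**AMS Subject Classification** 90B25, 68Q25, 05C83

**Keywords:** performability, flow, PERT, stochastic, surface, vortex, graph minor

## 1 Introduction

Spare capacity and spare time are expensive, so engineered networks usually have little of either. Ball, Hagstrom and Provan [4, 5] observed that a small margin can make reliability easier to compute. They studied the two problems below, which we state directly for systems of margin $r$. A *network* is an acyclic digraph with a unique source $s$ and a unique sink $t$. It is a *$k$-flow graph* if $s$ has outdegree $k$ and every vertex other than $s,t$ has equal indegree and outdegree.

THRESHOLD FLOW PROBLEM

**Given:** A $k$-flow graph $G$, rational arc probabilities $p_e$, and a margin $r\le k$.

**Stochastic model:** Independently, each arc $e$ has capacity one with probability $p_e$ and otherwise fails.

**To find:** The probability that the operating arcs carry an $(s,t)$-flow of value $k-r$.

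THRESHOLD PROJECT SCHEDULING PROBLEM

**Given:** A network $G$, a margin $r$, and rational probabilities $\Pr(Y_e=j)$ for $0\le j\le r$.

**Stochastic model:** The arcs suffer independent nonnegative integer delays $Y_e$.

**To find:** The probability that every $(s,t)$-path has total delay at most $r$.

The $r$-critical PERT problem of [4, 5] is the case $Y_e\in\{0,1\}$, and all our hardness results hold in that case.

The paper [4] solves $r=1$, for all flow networks and for source-sink planar project networks. The paper [5] solves both problems for $r=2$ on source-sink planar networks. Some restriction on topology is needed, since Provan [15] showed that the flow problem with $r=2$ is hard in general. Real networks have crossings and hubs, and these results do not say how much nonplanarity can be tolerated.

We measure nonplanarity by the ingredients of graph minor theory: genus, apex vertices and vortices. Writing $N$ for the input size, we prove the following.

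- **Flows** (Theorems 3.3 and 3.5). If deleting one vertex leaves a graph of Euler genus at most $g$, the problem is solvable in time $\varphi(r,g)N^{O(2^g r)}$ for a computable $\varphi$. For each $r\ge2$, it is #P-hard on planar graphs with two apex vertices, and on planar graphs with one vortex of depth five.
- **Projects** (Theorem 4.4). On a minor-closed class, the problem is solvable in time $N^{O(r)}$ if the class omits a 2-apex graph. Otherwise it is #P-hard for each $r\ge1$.
- **The margin** (Theorem 5.2). On source-sink planar networks both problems are #W[1]-hard in the parameter $r$. Under the Exponential Time Hypothesis (ETH) neither is solvable in time $\varphi(r)N^{o(r)}$.

The main new tool is Lemma 3.2. However many arcs have failed, the arcs entering an unexplored region of a surface split into $O(2^g r)$ intervals of interchangeable arcs. The proof uses submodularity in a double cover of the surface.

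Several earlier works are related. The project problem with $r=1$ is close to counting minimum cuts, which is #P-hard in general [16] and polynomial on orientable surfaces of bounded genus [6]. Path length distributions on graphs of bounded treewidth are treated in [2, 3]. Chen and Liu [8] give a randomized approximation scheme for the probability that disjoint paths link two vertex sets; our concern is exact computation. Homology covers were applied to minimum cuts by Erickson and Nayyeri [13]. Vortices also mark the boundary of tractability for counting perfect matchings [17].

Section 2 gives background. Sections 3 and 4 treat flows and projects, Section 5 proves the lower bound in $r$, and Section 6 lists what remains open.

## 2 Background Material

### 2.1 Graph Preliminaries

Parallel arcs are allowed, and topological terms refer to the underlying undirected graph. An *ideal* is a vertex set containing all predecessors of its members. A *chain* is a set of vertices lying on one directed path. A network is *source-sink planar* if it has a plane embedding with $s$ and $t$ on the outer face. A graph is *2-apex* if deleting at most two vertices makes it planar.

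A *vortex of depth $d$* is a graph with distinct boundary vertices $x_1,\dots,x_l$ and a path decomposition $X_1,\dots,X_l$ such that $x_i\in X_i$ and $|X_i|\le d$. A graph is *almost embedded* in a surface if it is the union of an embedded graph $G_0$ and disjoint vortices, as follows. Each vortex meets $G_0$ exactly in its boundary vertices. These lie in order on the boundary of a closed disc that is otherwise disjoint from $G_0$, and the discs are disjoint.

Let $\mathcal A(g,a,m,d)$ be the class of graphs that, after deleting at most $a$ *apex* vertices, can be almost embedded in a surface of Euler genus at most $g$ with at most $m$ vortices of depth at most $d$.

### 2.2 Critical Systems and Paths

We use two facts from [4], restated in [5, Section 2.2].

**(F1)** A $k$-flow graph retains a flow of value $k-r$ if and only if its failed arcs lie in the union of $r$ arc-disjoint $(s,t)$-paths.

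**(F2)** A source-sink planar network with delays in $\{0,1\}$ meets margin $r$ if and only if the duals of its delayed arcs lie in the union of $r$ source-sink paths of its $(s,t)$-dual.

The $(s,t)$-dual is again a source-sink planar network. We also use that counting independent sets in planar bipartite graphs is #P-hard [18]. Hardness is under Turing reductions throughout.

### 2.3 Signed Weights

In either problem with two-state arcs, give each arc rational weights $\alpha_e,\beta_e$. Define

$$W(\alpha,\beta)=\sum_S\ \prod_{e\in S}\beta_e\prod_{e\notin S}\alpha_e ,$$

where $S$ ranges over the sets of failed or delayed arcs that the system survives.

**Lemma 2.1** *$W(\alpha,\beta)$ can be computed in polynomial time from $|E|+1$ reliabilities of the same network, with all probabilities in $(0,1)$.*

**Proof:** Add $z$ to every weight. The sum becomes a polynomial in $z$ of degree at most $|E|$. When $z$ exceeds every $|\alpha_e|$ and $|\beta_e|$, it equals a reliability times $\prod_e(\alpha_e+\beta_e+2z)$. Interpolate to $z=0$. ∎

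Reductions may therefore use negative weights, *reliable* arcs $(\alpha,\beta)=(1,0)$, and *dead* arcs $(\alpha,\beta)=(0,1)$.

## 3 The Threshold Flow Problem

### 3.1 Recursion

Let $G$ be a $k$-flow graph, $r\ge 1$, and $v$ any vertex. Adding a new source and sink, each attached by $k$ reliable arcs, lets us assume $v\ne s,t$. Fix a topological order, and let $L$ and $U$ be the sets of vertices before and after $v$.

Subdivide each arc leaving $L$, putting the new vertex in $L$. Subdivide each arc leaving $v$, putting the new vertex in $U$. Assign the failure probability to the half inside $L$ or $U$. Now every arc between two of $L$, $\{v\}$, $U$ is reliable, and the genus of $G-v$ is unchanged.

Let $D$ be an ideal with $s\in D\subseteq L$. The set $C(D)$ of arcs leaving $D$ has $k$ elements. Given the states of the arcs inside $D$, call an $r$-set $B\subseteq C(D)$ *attainable* if there are $k-r$ arc-disjoint paths from $s$ that use no failed arc of $D$ and end with the arcs of $C(D)\setminus B$. Thus $B$ is a set of arcs that can be left idle. Let $\mathcal F(D)$ be the family obtained by deleting from each attainable set its arcs entering $v$.

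Suppose $u\in L\setminus D$ has all its predecessors in $D$. Since its indegree equals its outdegree, $\mathcal F(D+u)$ is obtained from $\mathcal F(D)$ by the following rule.

> **Update at $u$.** Keep the sets that contain every failed arc entering $u$. In each, replace the arcs entering $u$ by equally many arcs leaving $u$, in all possible ways. Then delete the arcs entering $v$.

Put $\mathcal F^-=\mathcal F(L)$, and let $\mathcal F^+$ be the corresponding family for $U$ in the reversed network. Both are families of subsets of the set $M$ of arcs from $L$ to $U$.

**Proposition 3.1** *The random families $\mathcal F^-$ and $\mathcal F^+$ are independent. The system operates if and only if they have a common member.*

**Proof:** They depend on disjoint sets of arcs. A set $A$ belongs to $\mathcal F^-$ exactly when $k-r$ disjoint operating paths from $s$ end with the arcs of $M\setminus A$ and with all but $r-|A|$ of the arcs entering $v$. The description of $\mathcal F^+$ is symmetric. For a common member the two path systems can be joined along $M$ and at $v$. Conversely, a flow of value $k-r$ gives a common member. ∎

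It suffices to compute the distribution of $\mathcal F^-$. For intermediate ideals $D$, the family $\mathcal F(D)$ may take too many values to list. We therefore treat the components of the unexplored graph separately.

A *front* of $D$ is a component $K$ of $G-D-v$. Write $\operatorname{in}(K)$ for the set of arcs from $D$ to $K$. Since $U$ is connected, exactly one front contains it. This is the *main* front, and the others are *side* fronts. All arcs leaving a side front enter $v$.

For a family $\mathcal F$ and a set $A$ disjoint from $\operatorname{in}(K)$, the *link* of $A$ at $K$ is

$$\mathcal F_A=\{B\subseteq \operatorname{in}(K): A\cup B\in\mathcal F\}.$$

The *context* of $K$ is the set of all nonempty links of $\mathcal F(D)$ at $K$. It is a set of families and does not record which $A$ gave which family.

Let $K$ be a side front, and fix the states of the arcs with heads in $K$. A set $B\subseteq\operatorname{in}(K)$ is *completable* if successive updates at the vertices of $K$ can turn it into the empty set. The *outcome* of $K$ is the set of families in its context that contain a completable set. Updates in $K$ do not affect other arcs, so

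$$\mathcal F(D\cup K)=\{A:\ \mathcal F(D)_A\text{ belongs to the outcome of }K\}.\tag{1}$$

The distribution of the outcome depends only on $K$ and its context. Table 1 computes it.

**Table 1: Front Resolution Procedure**

> **Given:** A side front $K$ and a context $\mathcal X$.
>
> **Output:** The distribution of the outcome, stored for reuse.
>
> **Procedure:**
>
> 1. Let $u$ be the first vertex of $K$, and let $K_1,\dots,K_l$ be the components of $K-u$.
> 2. For each set $T$ of at most $r$ arcs entering $u$, form a list with one entry for each family in $\mathcal X$. The entry is that family updated at $u$ with failed set $T$. Give the list the probability of $T$. Larger failed sets give the empty outcome.
> 3. For $j=1,\dots,l$ and each current list, let $\mathcal X_j$ be the set of nonempty links of its entries at $K_j$. Resolve $(K_j,\mathcal X_j)$ recursively. For each outcome, transform every entry by (1) and multiply probabilities. Merge equal lists.
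> 4. Every entry is now $\emptyset$ or $\{\emptyset\}$. The outcome consists of the families whose entry is $\{\emptyset\}$.

The procedure is correct by (1) and the independence of failures in different $K_j$.

To find the distribution of $\mathcal F^-$, start with the one-entry list $\mathcal F(\{s\})$ and apply Step 3 to the side fronts of $\{s\}$. Then repeatedly apply Steps 1–3 to the main front, leaving its component containing $U$ unresolved and merging equal families. Stop when the main front is $U$.

A link of a link is a link. Hence, by induction, every context passed to the procedure is the true context of its front for some ideal and some failure set. The same holds for each nonempty family kept for the main front, which is the sole member of its context.

### 3.2 Efficiency on a Surface

Suppose $G-v$ is embedded in a closed surface $\Sigma$ of Euler genus $g$. For a front $K$, contract a spanning tree of $K$ to a vertex $\kappa$. This gives a cyclic order on $\operatorname{in}(K)$. Call two arcs *interchangeable* if transposing them preserves the family of attainable sets.

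**Lemma 3.2** *For every ideal $D$ as above, every failure set and every front $K$, at most $2^{g+2}r$ consecutive pairs of $\operatorname{in}(K)$ are not interchangeable.*

**Proof:** We may assume that some set is attainable. For $W\subseteq D-s$, let $\operatorname{out}(W)$ be the set of arcs of $C(D)$ with tail in $W$, and put

$$\nu(W)=|\operatorname{out}(W)|-\#\{\text{operating arcs entering }W\}.$$

By Menger's theorem, an $r$-set $B$ is attainable if and only if

$$|B\cap \operatorname{out}(W)|\ge\nu(W)\quad\text{for all }W\subseteq D-s.\tag{2}$$

*Step 1: a witness for each pair.* Consider a consecutive pair that is not interchangeable. Name its arcs $e,e'$ so that some attainable $B$ contains $e'$ but not $e$, while $B-e'+e$ is not attainable. By (2) there is $Y\subseteq D-s$ with

$$e'\in\operatorname{out}(Y),\qquad e\notin\operatorname{out}(Y),\qquad |B\cap\operatorname{out}(Y)|=\nu(Y).$$

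Take paths witnessing that $B$ is attainable. The equality says that those ending in $\operatorname{out}(Y)$ use up all operating arcs entering $Y$. So the path $\Pi$ ending with $e$ is disjoint from $Y$.

Also, if $W\subseteq Y$ omits the tail of $e'$, then

$$\nu(W)\le |B\cap\operatorname{out}(W)|\le\nu(Y)-1.\tag{3}$$

*Step 2: a common double cover.* Each $\Pi$ is a simple curve from $s$ to $\kappa$. Put two pairs in the same class if $e'$ follows $e$ in the same direction around $\kappa$, and the sum of their paths is null-homologous modulo 2. Since $H_1(\Sigma;\mathbb Z_2)$ has dimension $g$, there are at most $2^{g+1}$ classes. It suffices to show that a class has at most $2r$ members.

Let a class have witnesses $(e_i,e_i',Y_i,\Pi_i)$ for $1\le i\le m$. A closed curve in $\Sigma\setminus\{s,\kappa\}$ has the same intersection parity with every $\Pi_i$. This parity defines a double cover of $\Sigma\setminus\{s,\kappa\}$ that is trivial over each $\Sigma\setminus\Pi_i$.

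A small circle around $\kappa$ meets $\Pi_1$ once, so its preimage is a single circle. Parametrize the circle by $\mathbb R/\mathbb Z$ and its preimage by $\mathbb R/2\mathbb Z$. Do this, and number the pairs, so that $e_i$ and $e_i'$ cross the circle at positions $\theta_i$ and $\theta_i'$ with

$$0=\theta_1<\theta_1'\le\theta_2<\theta_2'\le\dots\le\theta_m<\theta_m'\le1 .$$

Let *sheet $i$* be the sheet over $\Sigma\setminus\Pi_i$ that contains the interval $(\theta_i,\theta_i+1)$. Let $\hat Y_i$ be the lift of $Y_i$ to sheet $i$. Let $y_i\in\hat Y_i$ be the lift of the tail of $e_i'$. The lift of $e_i'$ starting at $y_i$ crosses the circle at $\theta_i'$.

We claim that

$$y_i\notin\hat Y_j\qquad\text{for }i<j.\tag{4}$$

Otherwise the tail of $e_i'$ lies in $Y_j$, so $e_i'$ does not lie on $\Pi_j$. Its lift from $y_i$ then stays in sheet $j$. This is impossible, since $0<\theta_i'\le\theta_j<1$ puts $\theta_i'$ outside $(\theta_j,\theta_j+1)$ modulo 2.

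*Step 3: submodularity.* Lift the vertices of $D-s$ and their incident arcs, keeping the states of the arcs. For an arc entering $v$, which is not embedded, give each lift of its tail its own copy. Define $\hat\nu$ on sets of lifted vertices by the formula for $\nu$. It has three properties.

- It is supermodular, being a modular function minus a directed cut function.
- It is at most $2r$. Indeed, the paths for any attainable set lift to disjoint operating paths that end with all but $2r$ of the lifted arcs of $C(D)$.
- On subsets of $\hat Y_i$ it equals $\nu$ of the projection, because arcs with both ends in $Y_i$ avoid $\Pi_i$.

Put $W_i=\hat Y_i\cup\dots\cup\hat Y_m$ and $W_{m+1}=\emptyset$. By (4), the set $\hat Y_i\cap W_{i+1}$ omits $y_i$. So (3) gives

$$\hat\nu(W_i)\ \ge\ \hat\nu(W_{i+1})+\hat\nu(\hat Y_i)-\hat\nu(\hat Y_i\cap W_{i+1})\ \ge\ \hat\nu(W_{i+1})+1 .$$

Hence $m\le\hat\nu(W_1)\le2r$. ∎

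**Theorem 3.3** *There is a computable $\varphi$ such that the threshold flow problem is solvable in time $\varphi(r,g)N^{O(2^g r)}$ on $k$-flow graphs in which deleting some vertex leaves Euler genus at most $g$. Neither that vertex nor an embedding need be given.*

**Proof:** The algorithm of Section 3.1 is correct for every $v$ and uses no embedding. Run it for all $v$ in parallel, and consider a $v$ for which $G-v$ has Euler genus at most $g$. Put $b=2^{g+2}r$.

Each front that occurs is determined by its first vertex $u$: it is the component containing $u$ after $v$ and all vertices before $u$ are deleted. So $O(N)$ fronts occur, and we fix one cyclic order for each.

By Lemma 3.2, for each context of $K$ the set $\operatorname{in}(K)$ splits into at most $b$ intervals such that every family in the context is invariant under permutations within intervals. There are $N^{O(b)}$ such splittings. An invariant family is specified by a set of vectors in $\{0,\dots,r\}^b$, which record how many arcs a member takes from each interval. Thus, for a given splitting, the number of families, and hence of contexts, is bounded in terms of $r$ and $g$.

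Within one call there are $N^{O(r)}$ choices of $T$. After Step 2, every entry is invariant under permutations within at most $b+1$ classes: the remaining parts of the intervals, and the arcs from $u$ to $K-u$. Operation (1) preserves this invariance on the arcs that remain. So for each $T$ the number of lists is bounded in terms of $r$ and $g$.

The same bounds hold for the main front and for the reversed network. Families can be stored explicitly in space $N^{O(r)}$. Every number computed is the probability of an event, so it has polynomial length. Finally, sum over the intersecting pairs $(\mathcal F^-,\mathcal F^+)$, using Proposition 3.1. ∎

### 3.3 Two Apices or One Vortex

A *layered system* consists of ordered columns $1,\dots,l$ of Boolean variables, with rational weights $\omega_x(0),\omega_x(1)$ for each variable $x$. Columns $0$ and $l+1$ are empty.

For $0\le i\le l$, the variables of columns $i$ and $i+1$ are partitioned into a sequence of *groups*. Each group consists of an interval of each column, one of which may be empty, and the sequence respects the order of both columns. An assignment is *valid* if $x\le y$ whenever $x$ in column $i$ and $y$ in column $i+1$ share a group. Let $Z$ be the sum, over valid assignments, of the product of the weights.

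**Lemma 3.4** *Computing $Z$ is #P-hard.*

**Proof:** Let $Q$ be a planar graph without isolated vertices. Draw it with polygonal edges and no vertical segments, so that each edge has a *marked* bend from which both segments run to the right. To obtain such a drawing, insert a thin zigzag in each edge of a straight-line drawing.

Draw a *primary* vertical line through each vertex and bend, and a *secondary* line between each two consecutive primary lines. The lines are the columns, and their intersections with the drawing are the variables. The groups are the components of the drawing in each closed strip between consecutive lines. These are stars or single points.

A secondary variable $z$ has one neighbour $x$ on its left and one neighbour $y$ on its right, and its constraint is $x\le z\le y$. With weights $(1,-1)$, summing over $z$ gives $(-1)^x[x=y]$. Use these weights everywhere, except at the two secondary variables next to each marked bend, which get weights $(1,1)$.

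Give a marked bend weights $(1,-4)$, and let $y,y'$ be the next primary variables along its segments. Summing over the bend and its two secondary neighbours gives

$$2^{y+y'}-4yy'=2^{y+y'}(1-yy').$$

Choose the weights of the other primary variables to cancel the factors $(-1)^x$ and $2^y$. The equalities carry the value of each vertex of $Q$ to the marked bends on its edges. So $Z$ is the number of independent sets of $Q$. ∎

**Theorem 3.5** *For each fixed $r\ge2$, the threshold flow problem is #P-hard on $k$-flow graphs that lie in both $\mathcal A(0,2,0,0)$ and $\mathcal A(0,0,1,5)$, and that become planar when four vertices are identified.*

**Proof:** We treat $r=2$. For larger $r$, add $r-2$ dead arcs from $s$ to $t$.

*Construction.* Given a layered system, draw vertical lines $0,\dots,l+1$ across a horizontal band. Call the even lines and their variables *hot*, and the odd ones *cold*.

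Place the variables at distinct heights on their lines. In each strip the groups should occur one above another in order, and within each group the hot variables should lie below the cold ones. This can be arranged one column at a time. All arcs below point upward.

1. Each group gets a *wire*, a reliable path in its strip. It starts on the cold line just below the group and has a vertex at the height of each variable of the group. It ends on the hot line just above the group.
2. Each variable $x$ gets vertices $u_x$ and $u_x'$ on its line, just below and above its height. They are joined by two *routes* $u_x\to w\to u_x'$, through the wire vertices at that height on the left and on the right. In each route one arc is *random*: the first if $x$ is cold, and the second if $x$ is hot. The other arc is reliable.
3. A *thread* of dead arcs runs from the bottom of the band to the lowest $u_x$, from each $u_x'$ to the next $u_y$ in order of height, and from the highest $u_x'$ to the top. Its crossings with lines and wires become vertices.
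4. Each segment of a vertical line is a bundle of reliable parallel arcs. Flow conservation determines all bundle sizes from the lowest on each line. Choose the lowest large enough that no bundle is empty.
5. Add vertices $s,s',t',t$. Cold lines are fed from $s$ and drain into $t'$. Hot lines are fed from $s'$ and drain into $t$. These connections are reliable bundles of the sizes required by conservation. Extend the thread by dead arcs from $s$ and to $t$. Finally, balance $s'$ and $t'$ by bundles $s\to s'$ and $t'\to t$, each having one dead arc and all others reliable.

This gives a $k$-flow graph $G$. Let $G^+$ be the $(k+1)$-flow graph obtained by adding a new reliable path $s\to s'\to t'\to t$.

In both graphs the part inside the band is plane, and $s,s',t',t$ attach only to its boundary. So identifying these four vertices, or deleting $s'$ and $t'$, gives a planar graph. The four vertices and their neighbours also form a vortex of depth five, with all four in every bag.

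*Analysis.* Use margin 2 in both graphs. Give the random arcs weight $\alpha=1$. Give the left one at $x$ weight $\beta=z\,\omega_x(1)$, and the right one weight $\beta=z\,\omega_x(0)$. If $G$ survives a failure set, so does $G^+$. Hence the difference $\Delta(z)$ of their weighted sums is the weight of the failure sets $S$ that only $G^+$ survives.

Apply (F1) to such an $S$. The two covering paths must use the two dead arcs leaving $s$ and the two entering $t$. One of them is $s\to s'\to t'\to t$, since otherwise both lie in $G$. The other then contains all failed random arcs. The two random arcs of a variable share a head or a tail, so at most one of them fails.

Let $n$ be the number of variables. The coefficient of $z^n$ in $\Delta$ comes from the sets $S$ in which each variable *chooses* one route to contain a failed arc. Read a left choice as 1 and a right choice as 0. The thread and the chosen routes form a path $P$, so $G^+$ survives every such $S$.

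The graph $G$ survives exactly when $P$, together with the dead arcs $ss'$ and $t't$, can be completed to a 0–1 flow of value two containing $S$. Equivalently, $G-\{s,t\}$ has an augmenting path from $s'$ to $t'$. Such a path uses arcs outside $P$ forward and arcs of $P\setminus S$ backward.

From $s'$ every hot line is reached, and $t'$ is reached exactly when some cold line is. The thread cannot be used. A chosen hot route can be used only from its wire to its line, and a chosen cold route only from its line to its wire. So the only way from a hot line to a wire is an unchosen hot route, and the only way from a wire to a cold line is an unchosen cold route.

On each wire the hot variables precede the cold ones. Therefore $G$ survives if and only if some group has a variable on each side that does not choose its wire. This means a left variable equal to 1 and a right variable equal to 0, which is an invalid assignment.

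The coefficient of $z^n$ in $\Delta$ is therefore $Z$. It is found by Lemma 2.1 and interpolation in $z$, and Lemma 3.4 completes the proof. ∎

**Corollary 3.6** *Fix $r\ge2$, $g,a,m\ge0$ and $d\ge5$. On $\mathcal A(g,a,m,d)$ the threshold flow problem is polynomial if $a\le1$ and $m=0$, and is #P-hard otherwise.*

## 4 The Threshold Project Scheduling Problem

### 4.1 A Product Formula

Let $F_e(j)=\Pr(Y_e\le j)$, which is zero for $j<0$.

**Proposition 4.1** *The probability of meeting margin $r$ is*

$$\sum\ \prod_{v}(-1)^{b_v-a_v}\prod_{e=(u,v)}F_e(a_v-b_u),\tag{5}$$

*summed over integers $0\le a_v\le b_v\le r$ with $b_v-a_v\le1$ and $a_s=b_s=0$.*

**Proof:** The largest delays of paths from $s$ equal given numbers $b_v$, with $b_s=0$, exactly when

$$\max_{e=(u,v)}(b_u+Y_e)=b_v\qquad\text{for all }v\ne s.$$

These events concern disjoint sets of arcs. The event at $v$ has probability

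$$\prod_{e=(u,v)}F_e(b_v-b_u)-\prod_{e=(u,v)}F_e(b_v-1-b_u).$$

Multiply, expand, and sum over $b$. Terms with some $a_v=-1$ vanish. ∎

**Corollary 4.2** *Given a tree decomposition of $G$ in which every bag is a union of at most $c$ chains, the problem is solvable in time polynomial in the size of the decomposition and in $N^{c(r+1)}$.*

**Proof:** The label $a_v+b_v\in\{0,\dots,2r\}$ determines $(a_v,b_v)$. In a nonzero term of (5), labels do not decrease along arcs. So a chain has at most $(|V|+1)^{2r}$ relevant labellings, and a bag has at most $(|V|+1)^{2rc}$. Each factor of (5) involves one vertex or one arc. The usual sum-product recursion on the decomposition, restricted to these labellings, evaluates (5). ∎

### 4.2 Efficient Evaluation

We use the following form of the graph minor structure theorem. It is the 2-apex case of Theorem 12 of Dvořák and Thomas [11], together with their accompanying remark on computation.

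> For every 2-apex graph $H$ there are constants $g,a,m,d$ such that every $H$-minor-free graph is a clique-sum of pieces in $\mathcal A(g,a,m,d)$. In each piece, at most one apex vertex has a neighbour outside the apex set and the vortices. The decomposition can be found in polynomial time.

Call that exceptional apex vertex *major*. The proof below adapts the method of covering bags by paths of a spanning tree [1, 10, 12]. The additional point is that, with one source and one sink, the paths can be directed and can avoid the major apex.

**Proposition 4.3** *For every 2-apex graph $H$ there is $c$ such that every $H$-minor-free network has a tree decomposition, computable in polynomial time, whose bags are unions of at most $c$ chains.*

**Proof:** Every clique lies in a bag of any tree decomposition, so decompositions of the pieces can be glued. It suffices to decompose one piece $\Gamma$, with chains taken in $G$.

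Let $X$ be the vertex set of $\Gamma$, and let $z$ be its major apex if there is one. The neighbourhood of each component of $G-X$ is a clique of $\Gamma$. Cliques of $\Gamma$ have size at most a constant $w$.

*A forest of chains.* Let $x\in X-z$. If $x$ is reachable from $z$ in $G$, follow a directed path from $x$ to $t$. Otherwise follow a directed path backward from $x$ to $s$. The next vertex of $X$ on this path, if there is one, is the *parent* of $x$. If there is none, $x$ is a *root*.

A parent is adjacent to its child in $\Gamma$ and differs from $z$. It is reachable from $z$ exactly when its child is. So following parents always traces a chain. Each root is $s$ or $t$, or is adjacent to the component of $G-X$ containing $s$ or $t$. Hence there are at most $2w$ roots.

Call a vertex of the embedded part *special* if it is a root or a boundary vertex of a vortex. Every other embedded vertex is joined to its parent by an embedded edge.

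Join consecutive boundary vertices of each vortex, and add a vertex $\rho$ adjacent to all special vertices. With one handle per vortex and per root, the resulting graph $\Gamma'$ has Euler genus at most $g'=g+2m+4w$. Making $\rho$ the parent of every special vertex gives a spanning tree $T$ of $\Gamma'$. Each path of $T$ to $\rho$, with $\rho$ removed, is a chain with exactly one special vertex.

*Decomposing $\Gamma'$.* We may assume that $\Gamma'$ has at least three vertices. Make its embedding cellular and triangulate it, allowing loops and parallel edges. Choose a spanning tree $T^*$ of the dual that crosses no edge of $T$. By Euler's formula, at most $g'$ edges belong to neither tree.

Give each face the bag formed by the paths of $T$ to $\rho$ from its three corners and from the ends of these leftover edges. Every edge lies in a bag.

A vertex $x$ that is not in all bags lies in the bags of precisely the faces touching its subtree of $T$. No leftover edge touches that subtree. A closed walk around the subtree visits these faces, crossing the parent edge of $x$ once and otherwise only edges of $T^*$. So these faces are connected in $T^*$, and we have a tree decomposition.

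*Restoring $\Gamma$.* Remove $\rho$ and add all apex vertices to each bag. Whenever a bag contains a boundary vertex $x_i$ of a vortex, add the vortex bag $X_i$. The boundary vertices whose vortex bags contain a given vertex are consecutive, so they are connected in $\Gamma'$. The result is therefore a tree decomposition of $\Gamma$. Each bag is a union of at most $(2g'+3)(d+1)+a$ chains. ∎

**Theorem 4.4** *Consider the threshold project scheduling problem on networks from a minor-closed class $\mathcal G$.*

1. *If $\mathcal G$ omits a planar graph, the problem is polynomial even when $r$ is part of the input.*
2. *If $\mathcal G$ contains all planar graphs but omits a 2-apex graph, the problem is solvable in time $N^{O(r)}$ for $r\ge1$. It is #W[1]-hard in the parameter $r$, and under ETH it is not solvable in time $\varphi(r)N^{o(r)}$ for any computable $\varphi$.*
3. *If $\mathcal G$ contains all 2-apex graphs, the problem is #P-hard for every fixed $r\ge1$.*

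**Proof:** (1) The class has bounded treewidth, and a decomposition of bounded width $w$ can be found in polynomial time [9]. A bag has at most $(2r+1)^{w+1}$ labellings in (5). Compare [2, 3].

(2) The algorithm follows from Corollary 4.2 and Proposition 4.3. The lower bounds are Theorem 5.2.

(3) We use the construction of Provan and Ball [16]. Take a planar bipartite graph with sides $A,B$ and no isolated vertices. Direct its edges from $A$ to $B$, with no delay. Add arcs from $s$ to $A$ and from $B$ to $t$, each delayed by one unit with probability $1/2$.

Margin 1 is met exactly when the vertices of $A\cup B$ on delayed arcs form an independent set. For larger $r$, prefix a path of $r-1$ arcs that are always delayed. The network is 2-apex. ∎

**Corollary 4.5** *On networks that become planar when at most four vertices are identified, project scheduling is polynomial for every fixed $r$, whereas threshold flow is #P-hard for $r=2$.*

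**Proof:** These graphs form a minor-closed class. It omits the $9\times9$ grid with an added universal vertex, because some $3\times3$ subgrid avoids the identified vertices, and that subgrid with a universal vertex is nonplanar. Apply Theorems 4.4 and 3.5. ∎

## 5 The Dependence on the Margin

For a network $J$ with arc weights $w_e$, let $\Phi_j(J)$ be the sum of $\prod_{e\in A}w_e$ over the arc sets $A$ that form an $(s,t)$-flow of value $j$.

**Proposition 5.1** *Given a graph $Q$ and $r\ge2$, one can construct in polynomial time a weighted source-sink planar network $J$ such that $|\Phi_r(J)|$ is $r!$ times the number of $r$-cliques of $Q$.*

**Proof:** Assume that $Q$ has no isolated vertices and at least $r$ vertices. Unspecified weights are 1. We first ignore planarity.

Put $l=\binom r2$. Take vertices $(h,i,a)$ for $0\le h\le l$, $1\le i\le r$ and $a\in V(Q)$. For each $i$, add one arc from $s$ to a new vertex that has arcs to all $(0,i,a)$. Join every $(l,i,a)$ to $t$.

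Associate each stage $h\ge1$ with a different pair $i<j$. For the other indices $i'$, join $(h-1,i',a)$ to $(h,i',a)$. For each ordered pair $(a,b)$ of adjacent vertices of $Q$, add new vertices $u,u'$ and

- arcs from $(h-1,i,a)$ and $(h-1,j,b)$ to $u$;
- two parallel arcs from $u$ to $u'$, of weights $1$ and $-1$;
- arcs from $u'$ to $(h,i,a)$ and $(h,j,b)$.

Flows that use exactly one arc of some parallel pair cancel, by switching arcs at the first such pair. In a remaining flow of value $r$, each index $i$ keeps one vertex $a_i$ through all stages, and the stage for $i<j$ forces $a_i$ and $a_j$ to be adjacent. These flows correspond to the ordered $r$-cliques, and each has weight $(-1)^l$.

Now draw this network with all arcs rising, $s$ lowest, $t$ highest, and polynomially many simple crossings. Keep the weight of each arc on its first segment. Replace each crossing by a signed crossover gadget, with entrances $a,b$ and exits $a',b'$ listed from left to right. Its arcs are

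- $a\to a'$ and $b\to b'$, each of weight $-1$;
- $a\to c_1$, $b\to c_1$, $c_3\to a'$ and $c_3\to b'$;
- two arcs $c_1\to c_2$ of weights $2,-1$, and three arcs $c_2\to c_3$ of weights $1,1,-1$.

Passage from $c_1$ to $c_3$ has total weight 1 for one unit and $(-2)(-1)=2$ for two units. So a single unit changes sides with weight 1, and stays on its side with weight $1-1=0$. Two units pass with weight $1-1-1+2=1$. The gadget thus acts exactly as a crossing, and $\Phi_r$ is unchanged. ∎

**Theorem 5.2** *On source-sink planar networks, threshold flow and threshold project scheduling with delays in $\{0,1\}$ are #W[1]-hard in the parameter $r$. Under ETH, neither is solvable in time $\varphi(r)N^{o(r)}$ for any computable $\varphi$.*

**Proof:** Both statements hold for counting $r$-cliques [7, 14]. It suffices to compute $\Phi_r(J)$ from polynomially many instances of margin at most $r$.

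*Projects.* Let $J^*$ be the $(s,t)$-dual of $J$. By planar duality, 0–1 flows of value $j$ in $J$ correspond to labellings of $J^*$ that are 0 at its source, are $j$ at its sink, and increase by 0 or 1 along each arc.

Replace the dual of each arc $e$ by two arcs in series, with weights $(\alpha,\beta)=(1,-1)$ and $(1,w_e)$. Replace each vertex of $J^*$ other than the source by a path of $q$ arcs with weights $(1,-1)$. Entering arcs attach to the first vertex of this path, and leaving arcs to the last. The result is source-sink planar, because the arcs entering a vertex of $J^*$ are consecutive around it.

Formula (5) holds for signed weights, with $F_e(0)=\alpha_e$ and $F_e(j)=\alpha_e+\beta_e$ for $j\ge1$. Indeed, both sides are linear in each pair $(\alpha_e,\beta_e)$, and they agree for probabilities.

Record each increase in the numbers $a_v,b_v$ as a power of $z$. A vertex then contributes $1-z$, and an arc contributes $(\alpha+\beta z)/(1-z)$. These factors multiply along a series path. So the replacement of an arc of $J^*$ contributes $1+w_ez$, and the replacement of a vertex contributes $(1-z)^{q+1}$. The weighted sum for margin $r$ is therefore

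$$\sum\ \prod_{v}(-1)^{b_v-a_v}\binom{q+1}{b_v-a_v}\prod_{e=(u,v)}[z^{a_v-b_u}](1+w_ez),$$

where $v$ and $e$ range over $J^*$, and the sum is over $0\le a_v\le b_v\le r$ with both numbers zero at the source.

This is a polynomial in $q$ of degree at most $r|V(J^*)|$. By Lemma 2.1 and interpolation we can evaluate it at $q=-1$. There only terms with $a_v=b_v$ for all $v$ survive, and the value is $\sum_{j\le r}\Phi_j(J)$. Subtracting the value for margin $r-1$ gives $\Phi_r(J)$.

*Flows.* By (F2), a project instance asks whether the failed arcs of a source-sink planar network lie in a union of $r$ paths. Choose a source-sink path through each arc of that network, and sum $r$ copies of all these paths. Replace each arc by as many parallel copies as this sum prescribes, with one copy keeping its failure probability and the others reliable.

The result is a source-sink planar $k$-flow graph with at least $r$ copies of every arc. Any $r$ covering paths can be made arc-disjoint in it while still covering the failed copies. By (F1), the reliability is unchanged. ∎

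## 6 Summary and Further Challenges

### 6.1 Computational Complexity

For fixed $r\ge2$, the results compare as follows.

| Topology | Threshold flow | Project scheduling |
|---|---|---|
| Bounded genus, with at most one apex | polynomial | polynomial |
| Planar after identifying four vertices | #P-hard | polynomial |
| Planar with two apices | #P-hard | #P-hard |

The project entry in the first row follows from Theorem 4.4: for each surface, deleting one vertex from a large enough 2-apex graph cannot make it embeddable there.

The first row includes the source-sink planar $r$-disjoint-path problem, which [5] left open for $r\ge3$. By (F1) and (F2), the lower bounds of Theorem 5.2 also apply to both weighted path-subset problems of [5].

The classification for projects covers all minor-closed classes. The classification for flows does not, because we have not handled clique-sums. Whether the instances of Theorem 3.5 are the only obstruction in a minor-closed class remains open. We also do not know whether the factor $2^g$ in the exponent of Theorem 3.3 is necessary.

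### 6.2 Application to Performability Analysis

The paper [5] expects many real systems to be only nearly critical. Both algorithms cover such systems, on the same topologies.

Suppose a unit-capacity network must carry $f$ units, and at most $f+r$ arcs leave any ideal. By the min-flow max-cut theorem, it has an integer flow of value $f+r$ that is positive on every arc. Adding dead parallel arcs turns it into an $(f+r)$-flow graph with the same reliability, so Theorem 3.3 applies.

Similarly, suppose a project has integer nominal task times, and every path has nominal length at least the deadline minus $r$. Let $\pi(v)$ be the shortest nominal distance from $s$ to $v$. Subtracting $\pi(v)-\pi(u)$ from the duration of each arc $(u,v)$ leaves nonnegative delays and a margin of at most $r$, so Theorem 4.4 applies.

The constants in our bounds are large, and we make no claim that the algorithms are practical as they stand. Critical systems with several commodities, also proposed in [5], remain to be classified.
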